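# When to Stop, and When to Look? A Fully Polynomial Scheme for Zero-Sum Stopping Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Dynkin's zero-sum stopping game with horizon $H$ on an arbitrarily large state space, when the underlying process is accessible only through a simulator. We give a randomised algorithm that estimates the value of the game to within $\epsilon$ from an expected $H\cdot\mathrm{poly}(1/\epsilon)$ simulated transitions. The payoffs need only be bounded. The algorithm also yields $\epsilon$-optimal stopping rules for both players, and $\epsilon$-optimal policies for switching between two regimes, at a cost polynomial in $H$ and $1/\epsilon$. The degree of the polynomial is an absolute, though very large, constant.

## I. Introduction

The stopping game of Dynkin [1] is a basic model of sequential decision making against an adversary. Two players watch a random process and either may end the game, with a payment that depends on who does so. It underlies game options [3] and reversible investment [4]. Reinforcement learning for it goes back to [5], where the error depends on the quality of the chosen basis functions. With only a simulator, sparse sampling [6] avoids any dependence on the number of states, but its cost is exponential in the horizon $H$. Multilevel estimators of nested expectations [7] improve the dependence on the accuracy $\epsilon$ for fixed $H$, and remain exponential in $H$.

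More is known when there is only one player. Chen and Goldberg [8] approximate the value of a general optimal stopping problem at cost $\exp(O(\epsilon^{-2}))H^{O(1/\epsilon)}$, and ask for faster algorithms. The recent scheme of [9], for a Bayesian model with multiplicative error, also has an exponent that grows with $1/\epsilon$. For online packing, including multiple stopping, [10] attains error $\epsilon H$ with $(1/\epsilon)^{\mathrm{poly}(1/\epsilon)}$ trajectories per decision. These methods rely on one-sided bounds from hindsight or on convexity. In a game, hindsight helps both players, and the value is neither convex nor concave in the payoffs. We know of no published algorithm for general Dynkin games whose cost is polynomial in $H$, even for fixed $\epsilon$.

This leaves open whether such games admit a fully polynomial approximation scheme. We show that they do, with a cost that is linear in $H$ (Theorem 9). The one-player problem is a special case.

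The algorithm has two recursions. The slower one improves the value estimate by a constant factor at each level. Within each level, the faster one decides at which times it is worth considering a stop. It starts from all $H$ times and thins them in rounds, using cheap coarse estimates while many times remain and expensive fine ones when few do. In the end, looking ahead over a constant number of the surviving times suffices for the next improvement.

Several ingredients are familiar. Discarding dominated stopping opportunities appears in Sonin's elimination algorithm [11]. Martingales built by nested simulation of a stopping rule are due to Andersen and Broadie [12]. Calling coarse levels often and fine levels rarely is the principle of multilevel Monte Carlo and multilevel Picard methods [13], [14]. The new part is a thinning procedure that is valid against an opponent, together with an invariant that keeps the required lookahead from growing with the level.

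## II. The Basic Framework

Let $X_0,\dots,X_H$ be a Markov chain on a countable set. The state includes the time and may include the whole history. A simulator draws a successor of any state that we have seen. We can evaluate payoffs $L_t=L(X_t)$ and $U_t=U(X_t)$, where
$$0\le L_t\le U_t\le 1,\qquad L_H=U_H.$$
The maximiser chooses a stopping time $\tau\le H$ and the minimiser a stopping time $\sigma\le H$. The payment is $L_\tau$ if $\tau\le\sigma$, and $U_\sigma$ otherwise.

Let $\Pi_t$ be the projection onto $[L_t,U_t]$, and put $d_t(y)=|y-\Pi_t y|$. The value of the game satisfies [2]
$$V_H=L_H,\qquad V_t=\Pi_t c_t,\qquad c_t:=E_tV_{t+1}. \tag{1}$$

An *automaton* can be started at any state. It reads the subsequent states one at a time and updates a memory, using fresh coins and private simulations. The memory includes the current state and can be copied.

We allow any filtration $(\mathcal F_t)$ to which the chain and the automata are adapted, provided that, given $\mathcal F_t$, the next transition has its usual law and the next coins are fresh. The conditional law of an automaton's future then depends only on its memory. We write $E_t$ and $\|\cdot\|_t$ for conditional expectation and conditional $L^2$ norm. Unless a fresh start is specified, bounds hold from every reachable memory.

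A *clock* is an automaton that *rings* at certain times, always including $H$, and announces a payoff in $[0,1]$ at each ring. Let $C_t$ be the conditional expectation of the payoff at the first ring strictly after $t$. Let $Y_t$ be the announced payoff if the clock rings at $t$, and $C_t$ otherwise. Then $C_t=E_tY_{t+1}$. Thus $Y$ is a martingale on each *epoch*, that is, on each interval $(u,u']$ between successive rings.

An *$r$-tracker* from time $t_0$ consists of a stopping time $\tau\in(t_0,H]$ and a martingale $N$ on $(t_0,\tau]$ such that
$$\Big\|\max_{t<u\le\tau}|N_u-V_u|\Big\|_t\le r\qquad\text{whenever } t_0\le t<\tau.$$
The tracker *sees* the times in the open interval $(t_0,\tau)$. It remains a tracker if we start it later or stop it earlier.

Fix
$$\rho=2000,\quad \epsilon_k=\rho^{-k},\quad G_k=12\epsilon_{k-1},\quad s_k=\epsilon_k/160,\quad g=120\rho,\quad K=5(g+2)^2.$$
Note that $G_k\le s_j$ for all $j\le k-2$. We say that a clock has *level $k$* if the following hold.

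- **(C1)** From any time, $Y$ up to the next ring is a $G_k$-tracker. In particular, $|C_t-c_t|\le G_k$.
- **(C2)** Every $s_k$-tracker sees at most $K$ rings on average.
- **(C3)** If the clock is freshly started at $t$, then $|C_t-c_t|\le\epsilon_k$.
- **(C4)** There is a routine that, given the memory at $t$, returns an unbiased estimate of $C_t$ with variance at most $\epsilon_k^2$.

Thus the clock rings often enough for $V$ to be nearly a martingale between rings, and not much more often. For $j\le0$, the clock that rings only at $H$, with payoff $0$, has level $j$.

## III. The Proposed Algorithm

Fix $k\ge1$ and put $\kappa=\epsilon_k/10$. We build a clock of level $k$ from clocks of lower levels.

### The Faster Recursion: Thinning the Dates

Let $j(i)=k-2^{i+1}$, and let $I\ge0$ be the least index with $j(I)\le0$. We construct random sets of *dates*
$$D_{I+1}\supset D_I\supset\cdots\supset D_0,$$
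where $D_{I+1}$ contains all times after the start. *Filter $i$* receives $D_{i+1}$ and keeps the subset $D_i$. Its parameters are
$$\eta_i=10^{-4}2^{-i}\kappa,\qquad M_i=100G_{j(i)}/\eta_i,\qquad n_i=M_i^6,\qquad J_i=30KM_i^{10},$$
together with $Q_i=10J_{i+1}$ for $i<I$ and $Q_I=\infty$. The integer
$$M_i=1.2\cdot10^8\cdot2^i\rho^{1+2^{i+1}} \tag{2}$$
does not depend on $k$ or $H$. When discussing one filter, we drop the subscript on $\eta,M,n,Q$ and write $G=G_{j(i)}$.

Filter $i$ runs its own clock of level $j(i)$, with processes $C,Y$. This clock reads every state. At each time all these clocks move first, followed by filters $I,I-1,\dots,0$. The filter cuts time into *blocks* $(\alpha,\beta]$ and acts as follows at time $t$.

1. If its clock rings, the block ends at $t$.
2. Otherwise, if $t\in D_{i+1}$, it averages $QM^2$ calls of (C4) to obtain $\hat C_t=C_t+\xi_t$. For $i=I$ it simply takes $\hat C_t=C_t=0$. It sets
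$$\hat\ell_t=L_t-\hat C_t,\qquad \hat h_t=U_t-\hat C_t.$$
The block ends at $t$ if $t$ is its $Q$-th input date (a *cap*). It also ends if $\max\hat\ell-\min\hat h>\kappa$, with the extrema taken over its input dates so far (a *crossing*).
3. An input date that ends a block is kept. The other input dates are *interior*. An interior date with $\hat\ell_t>M\eta$ or $\hat h_t<-M\eta$ is *wild*, and is also kept.
4. Every other interior date receives the *label*
$$\big(\max\{\lfloor\hat\ell_t/\eta\rfloor,-M\},\ \min\{\lfloor\hat h_t/\eta\rfloor,M\}\big).$$
The filter then makes $n$ independent trials. A trial copies filters $I,\dots,i$ with their clocks and runs them on a private continuation of the chain, with filter $i$ computing labels but making no trials. It stops when the label recurs or the block ends. The date is dropped if the label recurs in all $n$ trials, and is kept otherwise.

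There are at most $9M^2$ labels. A filter's decisions to keep or drop do not affect its own blocks or labels. The time $H$ belongs to every $D_i$. A block contains at most $Q$ estimates, each of variance at most $\eta^2/Q$, so
$$\Big\|\max_{t<u\le\beta}|\xi_u|\Big\|_t\le\eta, \tag{3}$$
where $\xi_u=0$ if no estimate is made at $u$.

### The Slower Recursion: Improving the Value

The new clock runs the filters and maintains a counter, initially $m_*=20\rho J_0+1$. At $H$ it rings with payoff $L_H$. Before $H$, it acts only at dates $t\in D_0$.

- If the counter is $1$, it applies (C4) to a clock of level $k-1$ freshly started at $X_t$. It rings, with the projection of this estimate by $\Pi_t$ as payoff, and resets the counter to $m_*$. This closes a *cycle*.
- Otherwise, it decreases the counter by one and computes an estimate $\hat C_t$ of its own $C_t$ by the routine below. It rings, with payoff $\Pi_t\hat C_t$, if and only if $d_t(\hat C_t)>2\kappa$. Its memory does not record whether it rang.

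To estimate $C_t$, run a copy of the new clock on a private continuation until its next ring $\sigma$. On the same path, run an independent clock of level $k-2$, freshly started at $t$, with processes $C',Y'$. Let $t=b_0<b_1<\cdots<b_p=\sigma$, where the intermediate points are the rings of the second clock in $(t,\sigma)$. Form
$$Y_\sigma-\sum_{l=1}^{p}\big(Y'_{b_l}-C'_{b_{l-1}}\big), \tag{4}$$
replacing each unknown value of $C'$ by an independent estimate from (C4). Return the average of
$$\big\lceil6(K+1)G_{k-2}^2m_*^2/\kappa^2\big\rceil$$
independent copies of (4). This number is an absolute constant. The routine calls itself only at smaller counter values, so it is well defined.

## IV. Convergence and Complexity of the Scheme

We argue by induction on $k$, assuming throughout that the clocks of lower level satisfy (C1)–(C4).

### A. Analysis of the Faster Recursion

At a labelled date $t$ of filter $i$, let $p_t$ be the conditional probability that the label does not recur in the block. The date is dropped with probability $(1-p_t)^n$. Let $t^+$ be the next kept date in the block with the same label, with $t^+=\infty$ if there is none.

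**Lemma 1.** *At a labelled date, $P_t(t^+=\infty)\le p_t+1/n$. From any time, the rest of the block contains at most $10M^8$ kept dates on average, and the maximum of $p_u$ over its dropped dates has mean at most $3/M^2$.*

*Proof.* We use the inequality $np(1-p)^n\le1-(1-p)^n$. Consider a later occurrence of the label, with none kept in between. The probability that it is dropped and is the last occurrence is at most $1/n$ times the probability that it is kept. Summing over occurrences proves the first claim.

Each label has at most one last occurrence, so $E\sum_up_u\le9M^2$. Hence at most $9nM^2$ labelled dates are kept on average. At a wild date, $|V_u-Y_u|+|\xi_u|\ge100G$. By (C1), (3) and Chebyshev's inequality, from any time a further wild date occurs in the block with probability at most $1/2$. Their mean number is therefore at most one. Adding the endpoint gives $9M^8+2\le10M^8$.

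Finally,
$$E\sum_{u\text{ dropped}}p_u^2=E\sum_up_u^2(1-p_u)^n\le9M^2/n=9/M^4,$$
which gives the last claim. ∎

Let $W$ be the value of the game in which stopping is allowed only on $D_0$. That is, $W_H=L_H$ and, with $w_t=E_tW_{t+1}$,
$$W_t=\Pi_tw_t\ \text{ for }t\in D_0,\qquad W_t=w_t\ \text{ otherwise}.$$
Put $v_t=d_t(W_t)$. In the natural filtration of the filters, let $\mathcal F_t^i$ be the information just after filter $i$ moves at time $t$. Let $\mathcal F_t^{I+1}$ be the information just after their clocks move. Define
$$\delta_0=\kappa,\qquad\delta_{i+1}=\delta_i+4\eta_i,$$
so that $\delta_i\le2\kappa$.

**Lemma 2.** *We have $|w_t-c_t|\le2\kappa$, and*
$$E[v_t^2\mid\mathcal F_t^i]\le\delta_i^2\quad\text{on }\{t\in D_i\},\qquad0\le i\le I+1. \tag{5}$$
*Consequently $|W_t-V_t|\le v_t+2\kappa$.*

*Proof.* The last assertion follows from the first because $\Pi_t$ is nonexpansive. We prove the others by backward induction on $t$, starting from $v_H=0$.

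Let $\tau$ be the first time after $t$ with $V=L$. Let $\sigma$ be the first date of $D_0$ after $t$ with $W=U$. Then $V$ is a submartingale up to $\tau$, and $W$ is a supermartingale up to $\sigma$. Since $\tau$ depends only on the chain, (5) with $i=I+1$ gives
$$c_t-w_t\le E_t(V-W)_{\tau\wedge\sigma}\le E_tv_\tau\le2\kappa.$$
The reverse bound is symmetric.

We next prove (5) at time $t$ by induction on $i$. On $D_0$ we have $v_t=0$. We claim that, if filter $i$ drops $t$, then
$$v_t\le\delta_i+2\eta+|\xi_t|+2M\eta\sqrt{p_t+1/n}. \tag{6}$$
Here $W_t=w_t$. We bound $L_t-w_t$, the argument for $w_t-U_t$ being symmetric. Write $\ell_u=L_u-C_u$. If the first coordinate of the label is $-M$, then
$$L_t-w_t\le-M\eta+\eta+|\xi_t|+G+2\kappa\le|\xi_t|.$$

Otherwise, let $T=t^+\wedge\sigma\wedge\beta$. Optional stopping gives
$$L_t-w_t\le E_t\big[\ell_t-(W-Y)_T\big].$$
We bound the bracket in three cases.

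- If $T=t^+$, the two labels agree, so it is at most $\eta+|\xi_t|+|\xi_T|+v_T$.
- If $T=\sigma<t^+\wedge\beta$, then $\sigma$ is an interior input date. No crossing has occurred, so $\hat h_\sigma\ge\hat\ell_t-\kappa$. The bracket is at most $\kappa+|\xi_t|+|\xi_T|$.
- If $T=\beta$, it is at most $M\eta+|\xi_t|+|W_\beta-Y_\beta|$, because $t$ is not wild.

The event $\{T=t^+=u\}$ belongs to $\mathcal F_u^i$. By (5) at later times, the terms $v_T$ and $\kappa$ in the first two cases together contribute at most $\delta_i$. By (3), $E_t|\xi_T|\le\eta$.

The third case has probability at most $p_t+1/n$, by Lemma 1. The time $\beta$ is either a date of $D_i$ or the next ring of the filter's clock. Apply (5) with index $i$ to the former and with index $I+1$ to the latter. This gives $\|v_\beta\|_t^2\le8\kappa^2$, and hence
$$\|W_\beta-Y_\beta\|_t\le G+5\kappa\le M\eta.$$
The Cauchy–Schwarz inequality now yields (6).

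Finally, condition on $\mathcal F_t^{i+1}$ with $t\in D_{i+1}$. Use (5) with index $i$ if $t$ is kept, and (6) if it is dropped. Since $p(1-p)^n\le1/n$, Minkowski's inequality bounds the conditional $L^2$ norm of $v_t$ by
$$\delta_i+3\eta+2M\eta\sqrt{2/n}\le\delta_{i+1}.\qquad∎$$

The crossing tolerance $\kappa$ is thus paid only once, however many filters there are. From now on write $\epsilon'=\epsilon_{k-1}=10\rho\kappa$ and $x_u=|V_u-c_u|=d_u(c_u)$, with $x_H=0$.

**Lemma 3.** *Let $\tau>t$ be a stopping time of the new clock's natural filtration. Suppose that, on reaching a date $u\in D_0$ with $x_u\ge4\epsilon'$, it stops there with conditional probability at least $1/2$. Then*
$$\Big\|\max_{t<u\le\tau,\ u\notin D_0}x_u\Big\|_t\le5\epsilon'.$$
*In particular, $W$ up to the next date of $D_0$ is a $G_k$-tracker.*

*Proof.* Outside $D_0$ we have $x_u\le v_u+2\kappa$. By Lemma 2,
$$x_u^2\,P(u\notin D_0\mid\mathcal F_{u-1},X_u)\le16\kappa^2.$$
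Call $u$ *large* if $x_u\ge4\epsilon'$. At a large time the probability above is at most $1/2$, so the left side is at most $32\kappa^2P(u\in D_0\mid\mathcal F_{u-1},X_u)$.

On average, $(t,\tau]$ contains at most two large dates of $D_0$. So the sum of $x_u^2$ over its large times outside $D_0$ has mean at most $64\kappa^2$. The squared norm in the statement is therefore at most $16\epsilon'^2+64\kappa^2\le25\epsilon'^2$.

For the last claim, note that $|W_u-V_u|$ is at most $2\kappa$ on $D_0$ and at most $2\kappa+x_u$ elsewhere. ∎

We now show that few dates survive. Define tolerances
$$a_0=\kappa/8,\qquad a_{i+1}=a_i+100\eta_i,$$
so that $a_i\le\kappa/4$.

**Proposition 4.** *Let $(N,\tau)$ be a $G_k$-tracker with $d_u(N_u)\le a_i$ at every date $u\in D_i$ that it sees. Then it sees at most $J_i$ dates of $D_i$ on average.*

*Proof.* We use downward induction on $i\le I$. Consider a block $(\alpha,\beta]$ with $t_0\le\alpha<\tau$, and condition on $\mathcal F_\alpha$. The process $e=N-Y$ is a martingale on $(\alpha,\beta\wedge\tau]$. Let $e^*$ be its maximum modulus there, and let $\Xi$ be the maximum of $|\xi|$ on the block. Then
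$$\|e^*\|_\alpha\le2G,\qquad\|\Xi\|_\alpha\le\eta.$$
Put $q=P(\tau\le\beta)$, and suppose first that $q\le M^{-2}$.

*Step 1: the constraint extends to the input dates.* Let $\nu$ be the first input date in $(\alpha,\tau)$ with $d_\nu(N_\nu)>a_{i+1}$, or $\infty$ if there is none. Let $A=\{\nu\le\beta\}$. On $A$, the date $\nu$ was dropped. Put $\chi=1$ if $N_\nu<L_\nu$, and $\chi=-1$ if $N_\nu>U_\nu$.

Let $A_0\subset A$ be the event that either $\chi=1$ and the first coordinate of the label is $-M$, or $\chi=-1$ and the second is $M$. On $A_0$ we have $e^*+\Xi\ge99G$. Hence $P(A_0)\le(3/99)^2$.

On $A_1=A\setminus A_0$, let $T=\nu^+\wedge\beta\wedge\tau$. Let $F\subset A_1$ be the event that $\nu^+=\infty$ or $\tau\le\beta$. By Lemma 1,
$$P(F)\le q+1/n+3/M^2\le5/M^2.$$
On $A_1\setminus F$, the date $T$ is kept, is seen by the tracker, and has the label of $\nu$. Therefore
$$\chi(e_T-e_\nu)\ge a_{i+1}-a_i-\eta-2\Xi=99\eta-2\Xi.$$
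Optional stopping and the Cauchy–Schwarz inequality give
$$0=E[\chi(e_T-e_\nu);A_1]\ge99\eta P(A_1\setminus F)-2\eta-4G\sqrt{P(F)}.$$
As $G=M\eta/100$, these bounds imply $P(A)\le0.03$.

*Step 2: how the block can end.* For $i<I$, the induction hypothesis applies to $N$ on $(\alpha,\tau\wedge\nu]$. So the probability that $A$ fails and the block ends by a cap before $\tau$ is at most $J_{i+1}/Q=1/10$. For $i=I$ there is no cap. Also, $P(\Xi>\kappa/8)\le10^{-6}$.

Suppose that $A$ fails, $\Xi\le\kappa/8$, and the block ends by a crossing before $\tau$. Then two of its dates $u,u'$ satisfy
$$e_u-e_{u'}\ge\kappa-2\Xi-2a_{i+1}\ge\kappa/4.$$
By Kolmogorov's inequality, this has probability at most $64\kappa^{-2}E(e_{\beta\wedge\tau}-e_{\alpha+1})^2$.

Thus, with probability at least $1/2$, the block either ends with a ring before $\tau$ or contains such an oscillation. We obtain
$$1\le M^2q+2P(\text{ring at }\beta<\tau)+128\kappa^{-2}E(e_{\beta\wedge\tau}-e_{\alpha+1})^2. \tag{7}$$
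This also holds, trivially, when $q>M^{-2}$.

*Step 3: summing over blocks.* Sum (7) over the blocks begun in $[t_0,\tau)$ and take expectations. The terms $q$ sum to at most one. Since $G_k\le s_{j(i)}$, (C2) bounds the mean number of rings by $K$, and the mean number of epochs met by $K+1$. Within one epoch the martingale increments are orthogonal, and their squares have total conditional mean at most $4G^2$.

Including the block in progress at $t_0$, the mean number of blocks is at most
$$1+M^2+2K+512(K+1)G^2/\kappa^2\le3KM^2,$$
because $G/\kappa\le10^{-6}M$. By Lemma 1, each block contributes at most $10M^8$ kept dates in conditional mean. The product is $J_i$. ∎

### B. Analysis of the Slower Recursion

Now $C,Y$ refer to the new clock, and $\xi_u=\hat C_u-C_u$ to the errors of its own estimates.

Given $t$, let $b$ be the first later time that closes a cycle, or $H$ if there is none. For $|\theta|\le2\epsilon'$, define $Z^\theta$ on $(t,b]$ by
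$$Z_b^\theta=W_b+\theta\,1\{b<H\},\qquad z_u^\theta=E_uZ^\theta_{u+1},$$
and, for $u<b$, by $Z_u^\theta=\Pi_uz_u^\theta$ on $D_0$ and $Z_u^\theta=z_u^\theta$ elsewhere. Then $z^0=w$, and $z^\theta$ is nondecreasing and 1-Lipschitz in $\theta$.

**Lemma 5.** *The new clock satisfies (C1). Its routine is unbiased with variance at most $(\kappa/m_*)^2$, so (C4) holds. Moreover,*
$$z_t^{-2\epsilon'}-3\kappa\le C_t\le z_t^{2\epsilon'}+3\kappa. \tag{8}$$

*Proof.* We use induction on the counter. The estimates made in $(t,b)$ are made at smaller counter values, so
$$\Big\|\sum_{t<u<b}|\xi_u|\Big\|_t\le\kappa.$$
By (C3) and (C4) at level $k-1$, the payoff at $b$ is within $\sqrt2\epsilon'$ of $V_b$ in $L^2$, conditionally on everything before that estimate is made. Its conditional mean is therefore within $2\epsilon'$ of $W_b$. If $b=H$, the payoff equals $W_b$.

Write $Z=Z^{-2\epsilon'}$ and $z=z^{-2\epsilon'}$. Let $T$ be the first of the following times: $b$, a date of $D_0$ with $Z=L$, or a ring caused by $\hat C>U+2\kappa$. Before $T$ we have $Z_u\le z_u$ and $Y_u\ge C_u-|\xi_u|$. If $T<b$, then $Z_T-Y_T\le2\kappa+|\xi_T|$. On $\{T=b\}$, the difference $Z_b-Y_b$ has nonpositive conditional mean. Optional stopping gives $z_t-C_t\le3\kappa$. The other half of (8) is symmetric. In particular,
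$$|C_u-c_u|\le2\epsilon'+5\kappa\le3\epsilon'\qquad(t\le u<b).$$

For $u<b$, it follows that $|Y_u-V_u|$ is at most $3\epsilon'+2\kappa+|\xi_u|$ on $D_0$, and at most $3\epsilon'+x_u$ elsewhere. At a date of $D_0$ with $x_u\ge4\epsilon'$, the clock rings unless $|\xi_u|\ge\epsilon'-2\kappa$. So Lemma 3 applies to the next ring, which is no later than $b$. Up to that ring, the maximum of $|Y-V|$ has norm at most
$$3\epsilon'+3\kappa+5\epsilon'+\sqrt2\epsilon'\le G_k.$$
This proves (C1).

With exact values of $C'$, expression (4) minus $C_t$ equals
$$\sum_{l=1}^{p}\big[(Y-Y')_{b_l}-(C-C')_{b_{l-1}}\big].$$
The summands are martingale differences, each of conditional variance at most $4G_{k-2}^2$. Since $G_k\le s_{k-2}$, (C2) for the second clock gives $E_tp\le K+1$. At most $p+1$ independent unbiased estimates are substituted. Thus (4) is unbiased, with variance at most $6(K+1)G_{k-2}^2$. Averaging completes the induction. ∎

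**Lemma 6.** *The new clock satisfies (C3).*

*Proof.* Start the clock afresh at $t$. Let $\tau_\theta$ be the first date $u\in D_0\cap(t,b)$ with $z_u^\theta\notin[L_u,U_u]$, or $b$ if there is none. Up to $\tau_\theta$, the process $Z^\theta$ is a martingale. Its distance from $V$ is at most $3\epsilon'$ on $D_0$ and at most $3\epsilon'+x_u$ elsewhere. Any date of $D_0$ with $x_u\ge4\epsilon'$ stops it. By Lemma 3 it is a $G_k$-tracker, and it lies in $[L_u,U_u]$ at every date of $D_0$ that it sees.

On $\{\tau_\theta=b<H\}$ it sees $m_*-1$ such dates. By Proposition 4, this event has probability at most $J_0/(m_*-1)$.

The right derivative of $Z^\theta_u$ in $\theta$ exists, by backward induction and dominated convergence. It equals $1\{b<H\}$ at $b$. It vanishes at dates of $D_0$ where $z_u^\theta\notin[L_u,U_u]$, and elsewhere is at most the right derivative of $z_u^\theta$. Hence
$$\partial_\theta^+z_t^\theta\le P_t(\tau_\theta=b<H)\le1/(20\rho).$$
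Integrating gives $|z_t^{\pm2\epsilon'}-w_t|\le\kappa$. By (8) and Lemma 2, $|C_t-c_t|\le6\kappa\le\epsilon_k$. ∎

The next lemma closes the induction. Although $J_0$ is far larger than $K$, the number of rings returns to $K$.

**Lemma 7.** *The new clock satisfies (C2).*

*Proof.* Let $(N,\tau)$ be an $s_k$-tracker. Suppose first that $|N-V|\le2s_k=a_0$ at every time that it sees. By Proposition 4, a fresh cycle is completed before $\tau$ with conditional probability at most $J_0/m_*\le1/2$. So the tracker meets at most three cycles on average.

Consider its portion $(t,b\wedge\tau]$ in one cycle, and put $e=N-Y$. At a ring $u<b\wedge\tau$ caused by $\hat C_u<L_u-2\kappa$, we have $e_u=N_u-L_u\ge-\kappa/8$. Therefore
$$|N_u-C_u|\ge e_u+(L_u-C_u)\ge|e_u|+\kappa-|\xi_u|.$$
The same bound holds at a ring of the opposite kind. Since $E_ue_{u+1}=N_u-C_u$, for $t<u<b\wedge\tau$ we get
$$E_u|e_{u+1}|\ge|e_u|+(\kappa-|\xi_u|)\,1\{\text{ring at }u\}.$$

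Let $r$ be the mean number of rings in $(t,b\wedge\tau)$. Applying (C1) to each epoch gives $\|(Y-V)_{b\wedge\tau}\|_t^2\le(r+1)G_k^2$. Summing the last display, we obtain
$$\kappa r\le\kappa+s_k+G_k\sqrt{r+1}.$$
As $G_k/\kappa=g$, this implies $r+1\le(g+2)^2$. Counting closing rings as well, the tracker sees at most $3(g+2)^2$ rings on average.

In general, cut the tracker at the times when $|N-V|>2s_k$. By Chebyshev's inequality, from any time another cut has probability at most $1/4$. There are thus at most $4/3$ pieces on average. The mean number of rings is at most $\frac43\big(3(g+2)^2+1\big)\le K$. ∎

We measure cost by the expected number of transitions, including those of the path being read. Let $T_k$ be the supremum, over all memories, of the cost of running the level $k$ clock to its next ring and of one call of its routine. For $j\le0$ we take $T_j=H$.

**Proposition 8.** *There is an absolute constant $B$ such that $T_k\le HB^k$ for all $k\ge0$.*

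*Proof.* Let $R_i$ be the largest cost of running filters $I,\dots,i$, with their clocks, to the next date of $D_i$. Below, $\Lambda\ge1$ is a sufficiently large absolute constant.

For filter $I$, the mean length of a trial equals the mean distance, on the actual path, to the next occurrence of the label or the end of the block. For each label these distances sum to at most $H$. Hence, by (2),
$$R_I\le H(1+9M_I^2n_I)\le\Lambda^{2^I}H.$$

For $i<I$, finishing a block without the trials of filter $i$ costs at most
$$QR_{i+1}+(1+Q^2M^2)T_{j(i)}.$$
The trials multiply this by at most $1+Qn$. A block can end outside $D_i$ only at a ring. By Lemma 3 and (C2), at most $K$ rings on average precede the next date of $D_0$, and hence the next date of $D_i$. Here the later filters are appended only for the analysis, since they do not affect filter $i$. So at most $K+1$ blocks are needed on average, and (2) gives
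$$R_i\le\Lambda^{2^i}(R_{i+1}+T_{j(i)}).$$
Since $1+2+\cdots+2^i<2^{i+1}$ and $2^{I+1}\le2k$, we obtain
$$R_0\le\sum_{i<I}\Lambda^{2^{i+1}}T_{k-2^{i+1}}+\Lambda^{2k}H. \tag{9}$$

Let $T(m)$ denote $T_k$ restricted to memories with counter $m$, with $T(0)=0$. Running to the next ring costs at most $R_0+T_{k-1}+2T(m-1)$. One copy of (4) adds at most $(2K+3)T_{k-2}$. The number of copies and $m_*$ are absolute constants, so iterating over $m$ gives
$$T_k\le\Lambda(R_0+T_{k-1}+T_{k-2}). \tag{10}$$

Take $B=5\Lambda^3$. By (9), (10) and induction,
$$\frac{T_k}{HB^k}\le\Lambda\Big(\frac{2\Lambda^2}{B^2}+\frac{\Lambda^2}{B}+\frac2B\Big)\le1.\qquad∎$$

We can now state the main result.

**Theorem 9.** *There is an absolute constant $\omega$ with the following property. For every game of Section II, every state at a time $t<H$, and every $\epsilon\in(0,1)$, the algorithm estimates $c_t$ and $V_t$ with root mean square error at most $\epsilon$. It uses at most*
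$$H(2/\epsilon)^{\omega}$$
*simulated transitions on average. The expected number of arithmetic operations and payoff evaluations is also $H\cdot\mathrm{poly}(1/\epsilon)$.*

*Proof.* By Lemmas 5–7, the clock built at stage $k$ has level $k$. Take $k=\lceil\log_\rho(2/\epsilon)\rceil$, start this clock at the given state, and call its routine once. By (C3) and (C4), the result estimates $c_t$ with mean square error at most $2\epsilon_k^2\le\epsilon^2$. Its projection by $\Pi_t$ does the same for $V_t$. Proposition 8 gives the number of transitions.

A level $k$ clock stores the clocks of levels $j(0),\dots,j(I)$ and $O(I+1)$ further numbers. Its memory therefore has size $O(2^k)$. Updating and copying memories adds a factor $O(2^k)=O(1/\epsilon)$. ∎

**Corollary 10.** *Each player has a randomised stopping rule that guarantees $V_0$ to within $\epsilon$ against every opponent. It can be run online at an expected cost of $H^2\log(2H)\,\mathrm{poly}(1/\epsilon)$ per play.*

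*Proof.* At each time, take the median of $O(\log(2H/\epsilon))$ estimates of $V_t$ with root mean square error $\epsilon/8$. With probability at least $1-\epsilon/4$, all these medians are within $\epsilon/4$ of the truth. The maximiser stops when the median is at most $L_t+\epsilon/4$.

For the analysis, replace any inaccurate median by $V_t$. This changes the expected payment by at most $\epsilon/4$. The rule then stops no later than the first time that $V=L$, so $V$ is a submartingale until it stops. When it stops, $L\ge V-\epsilon/2$. If the opponent stops first, the payment is $U\ge V$. Optional stopping proves the claim, and the minimiser's rule is symmetric. ∎

Our last application uses the known link between stopping games and switching problems [4]. At each time $t<H$, a controller in regime $m\in\{0,1\}$ may pay $\gamma^m(X_t)\in[0,1]$ to change regime. It then earns $r^{m'}(X_t)\in[0,1]$, where $m'$ is the regime now in force. The number of switches is unrestricted.

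**Corollary 11.** *An $\epsilon$-optimal policy for this problem can be run at an expected cost polynomial in $H$ and $1/\epsilon$.*

*Proof.* Let $\Phi_t^m$ be the optimal value from regime $m$, and put
$$\Delta_t=r_t^1-r_t^0+E_t(\Phi^1_{t+1}-\Phi^0_{t+1}).$$
By the Bellman equation, $\Phi_t^1-\Phi_t^0$ is the projection of $\Delta_t$ onto $[-\gamma_t^1,\gamma_t^0]$.

Append $S_t=\sum_{u<t}(r_u^1-r_u^0)$ to the state. Then $V_t=S_t+\Phi_t^1-\Phi_t^0$ solves (1), with
$$L_t=S_t-\gamma_t^1,\qquad U_t=S_t+\gamma_t^0,\qquad L_H=U_H=S_H,\qquad c_t=S_t+\Delta_t.$$
These payoffs lie in $[-H-1,H+1]$. After rescaling, Theorem 9 estimates $\Delta_t$ with root mean square error $\epsilon/H$ at polynomial cost. Acting greedily on this estimate loses at most its absolute error at each step, and hence at most $\epsilon$ in total expectation. ∎

**Remark 12.** The spacing $j(i)=k-2^{i+1}$ is what makes (9) useful. A clock lying $d$ levels below the current one is called only $\Lambda^d$ times, which its lower cost absorbs. If every lower level supplied a filter, the same accounting would give $\exp(O(d^2))$ calls.

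## V. Conclusions

We showed that a zero-sum stopping game with bounded payoffs can be solved to additive accuracy $\epsilon$ from a simulator, at a cost polynomial in the horizon and in $1/\epsilon$ and independent of the number of states. Estimating the value takes the equivalent of $\mathrm{poly}(1/\epsilon)$ full trajectories, however long the horizon.

The result concerns complexity. The exponent $\omega$ produced by our constants is enormous, mainly because each cycle is solved by direct nested simulation, and the algorithm as stated is not practical. Determining the best exponent remains open. It would also be of interest to know whether the projections in (1) can be replaced by arbitrary nonexpansive maps of the line.
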